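# On the Gap between Positive Definiteness of Limiting Coderivative and Local Strong Maximal Monotonicity

Claude

*Autonomous unpublished manuscript*

**Abstract**
Nghia, Pham and Tran proved that a locally hypomonotone mapping $T:\mathbb R^n\rightrightarrows\mathbb R^n$ with locally closed graph is nearly strongly monotone with modulus $\kappa$ exactly when its limiting coderivative is positive definite with modulus $\kappa$. We replace hypomonotonicity by an injectivity condition that is also necessary. We also strengthen the conclusion: up to a $C^1$ diffeomorphism of the graph tangent to the identity, $T$ is locally strongly maximally monotone with every modulus below $\kappa$. For nearly strongly monotone $T$, we find all values taken by the exact modulus of monotonicity under such diffeomorphisms. It follows that, for $n\ge2$, no criterion invariant under them characterizes local strong maximal monotonicity. On the other hand, the Mordukhovich–Nghia conjecture holds whenever the hypomonotonicity constant over cycles of length $m$ is $o(m^2)$, and this order is sharp. Finally, positive definiteness with and without a modulus differ, even for a maximally monotone mapping in the plane.

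**Keywords** Limiting coderivative · Positive definiteness · Nearly strong monotonicity · Cyclic monotonicity · Strong metric regularity

**Mathematics Subject Classification (2020)** Primary 49J53 · Secondary 49J52, 47H05

## 1 Introduction

Local strong maximal monotonicity gives a generalized equation locally unique solutions that depend on the right-hand side in a Lipschitz way. It is therefore useful to recognize this property from a generalized derivative, preferably one computed at a single point.

Poliquin and Rockafellar [13] proved that maximally monotone mappings have positive semidefinite coderivatives, and Chieu et al. [3] obtained a converse under hypomonotonicity. Local versions are due to Mordukhovich and Nghia [10], Khanh et al. [8] and, for graphical derivatives, Garrido [6]. For general set-valued mappings these criteria use derivatives at all nearby points.

Mordukhovich and Nghia conjectured that, for hypomonotone mappings, positive definiteness of the limiting coderivative at the reference point is enough [10, Conjecture 3.6]. Nghia, Pham and Tran [11] disproved this. Their main theorem [11, Theorem 3.6] says that, under hypomonotonicity, positive definiteness with a modulus characterizes the weaker *nearly strong monotonicity*. They also deduced strong metric regularity, for which Gfrerer and Outrata [7] later gave a semidefiniteness criterion within the class of locally maximally hypomonotone mappings. Two questions were left open in [11]: whether local strong maximal monotonicity has a pointwise infinitesimal characterization, and whether positive definiteness always holds with a positive modulus.

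We first improve both the hypothesis and the conclusion of [11, Theorem 3.6]. Hypomonotonicity is replaced by local injectivity of $T+A$ for one positive semidefinite matrix $A$, a condition that is also necessary. The nearly strongly monotone mappings turn out to be exactly the images of locally strongly maximally monotone ones under $C^1$ diffeomorphisms tangent to the identity (Theorem 3.5).

We then determine how much monotonicity such a diffeomorphism can destroy (Theorem 4.1). Nothing is lost if the mapping is Lipschitz-like. Otherwise, for $n\ge2$, every smaller modulus occurs. This answers the first question negatively for all criteria invariant under these diffeomorphisms, including those based on coderivatives and graphical derivatives at the reference point.

The loss can be controlled by testing hypomonotonicity on cycles. If the coderivative has modulus $\kappa$ and $r_m<\infty$ is the hypomonotonicity constant for cycles of length $m$, then the exact modulus of monotonicity is at least
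$$\kappa\cos^2(\pi/m)-r_m\sin^2(\pi/m),$$
and this bound is attained. The conjecture holds when $r_m=o(m^2)$ and can fail when $r_m=O(m^2)$. In particular, it holds for $f+\partial g$ with $f$ locally Lipschitz and $g$ prox-regular and subdifferentially continuous, where [10] requires $f$ to be continuously differentiable. We also answer the second question, again negatively.

Section 2 collects the tools. Section 3 contains the main characterization, and Section 4 studies the exact modulus of monotonicity. Section 5 compares the two kinds of positive definiteness, and Section 6 concludes.

## 2 Preliminaries

Throughout, $T:\mathbb R^n\rightrightarrows\mathbb R^n$ has closed graph around $(\bar x,\bar v)\in\operatorname{gph}T$. Local properties of $T$ refer to this point, and those of $T+A$, for a matrix $A$, refer to $(\bar x,\bar v+A\bar x)$. Positive semidefinite matrices need not be symmetric.

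A *chord* of $T$ in a neighborhood $W$ is a vector $(\Delta u,\Delta v)=(u_1-u_2,v_1-v_2)$ with $(u_i,v_i)\in\operatorname{gph}T\cap W$. We call $T$ *locally injective* if, for some $W$, every chord with $\Delta v=0$ has $\Delta u=0$. We call $T$ *open* at $(\bar x,\bar v)$ if $T(U)$ is a neighborhood of $\bar v$ for every neighborhood $U$ of $\bar x$.

With $N$ denoting the limiting normal cone, the *limiting coderivative* at the reference point is
$$D^*T(w):=D^*T(\bar x|\bar v)(w):=\{z\mid (z,-w)\in N((\bar x,\bar v);\operatorname{gph}T)\}.$$
By the Mordukhovich criterion ([9], [14, Theorem 9.40]), a mapping $F$ with locally closed graph is Lipschitz-like if and only if $D^*F(0)=\{0\}$. Its exact Lipschitzian bound is then
$$\operatorname{lip}F=\sup\{\|z\|\mid z\in D^*F(w),\ \|w\|\le1\}.\tag{2.1}$$
For a $C^1$ diffeomorphism $\Phi$ we have $N(\Phi(p);\Phi(\Omega))=\nabla\Phi(p)^{-\top}N(p;\Omega)$ [14, Exercise 6.7]. In particular,
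$$D^*(T+A)(w)=D^*T(w)+A^\top w,\qquad z\in D^*T(w)\iff -w\in D^*T^{-1}(-z).\tag{2.2}$$

The coderivative is *positive definite* if
$$\langle z,w\rangle>0\quad\text{whenever }z\in D^*T(w),\ w\ne0,\tag{2.3}$$
and *positive definite with modulus* $\kappa>0$ if
$$\langle z,w\rangle\ge\kappa\|w\|^2\quad\text{whenever }z\in D^*T(w).\tag{2.4}$$
With the conventions $\inf\emptyset=+\infty$ and $1/\infty=0$, define the exact moduli
$$\operatorname{pd}T:=\inf\{\langle z,w\rangle\mid z\in D^*T(w),\ \|w\|=1\},\qquad \operatorname{mon}T:=\sup_W\ \inf\frac{\langle\Delta v,\Delta u\rangle}{\|\Delta u\|^2},$$
where the last infimum is over the chords in $W$ with $\Delta u\neq0$.

The mapping $T$ is *locally hypomonotone* if $\operatorname{mon}T>-\infty$. It is *locally strongly monotone* with modulus $\kappa>0$ if $\langle\Delta v,\Delta u\rangle\ge\kappa\|\Delta u\|^2$ for the chords in some neighborhood $W$. It is *locally strongly maximally monotone* if, in addition, $\operatorname{gph}T\cap W$ has no proper monotone extension within $W$.

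We say that $T$ is *strongly metrically regular* if $T^{-1}$ has a single-valued Lipschitz localization $P$, defined on a neighborhood of $\bar v$, with $P(\bar v)=\bar x$. Each of the following is equivalent to this property (see [5]):

- $T$ is open at $(\bar x,\bar v)$, and $\|\Delta u\|\le L\|\Delta v\|$ for some $L$ and all chords in some neighborhood.
- $T^{-1}$ is Lipschitz-like and $T$ is locally injective.

Any $L>\operatorname{lip}T^{-1}$ can then be used. By [10, Lemma 3.3], $T$ is locally strongly maximally monotone with modulus $\kappa$ if and only if it is strongly metrically regular and locally strongly monotone with modulus $\kappa$.

For a strongly metrically regular $T$, let $D$ be the set of points $v\ne\bar v$ at which $P$ is differentiable. Let $\mathcal J$ be the compact set of all limits of $\nabla P(v_k)$ with $D\ni v_k\to\bar v$. Then
$$z\in D^*T(B^\top z)\ \ (B\in\mathcal J,\ z\in\mathbb R^n),\qquad z\in D^*T(w)\Longrightarrow w=B^\top z\text{ for some }B\in\operatorname{co}\mathcal J.\tag{2.5}$$
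The first relation follows from the definition of $N$. The second follows from scalarization [14, Proposition 9.24] and Clarke's gradient formula [4, Theorem 2.5.1].

We also use the mean value inclusion. If $F$ is locally Lipschitz on an open convex set $O$ and differentiable outside a null set $Z$, then Fubini's theorem gives
$$F(v_1)-F(v_2)\in\overline{\operatorname{co}}\,\{\nabla F(v)(v_1-v_2)\mid v\in O\setminus Z\}\quad\text{for }v_1,v_2\in O.\tag{2.6}$$

A matrix $B$ is *$\kappa$-cocoercive* if $\langle z,Bz\rangle\ge\kappa\|Bz\|^2$ for all $z$, and *cocoercive* if this holds for some $\kappa>0$. The classical identity
$$\Big\|w-\frac z{2\kappa}\Big\|^2-\frac{\|z\|^2}{4\kappa^2}=\frac{\kappa\|w\|^2-\langle z,w\rangle}{\kappa},\tag{2.7}$$
also used in [10, Lemma 3.3], shows that $B$ is $\kappa$-cocoercive if and only if $\|B-\mathbb I/(2\kappa)\|\le1/(2\kappa)$. Hence $\kappa$-cocoercivity is preserved by transposition and by convex combinations. Moreover,
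$$B\text{ is cocoercive}\iff\langle z,Bz\rangle>0\text{ whenever }Bz\ne0,\tag{2.8}$$
because two nonnegative quadratic forms with the same null space are comparable.

Parts (a) and (b) of the next lemma are implicit in the proof of [11, Theorem 3.14], and part (c) goes back to [12, Lemma 5.6].

**Lemma 2.1 (Jacobian tests)** *Let $T$ be strongly metrically regular.*

(a) *Condition (2.4) holds if and only if every $B\in\mathcal J$ is $\kappa$-cocoercive.*

(b) *Condition (2.3) holds if and only if every $B\in\mathcal J$ is cocoercive. In this case every $B\in\operatorname{co}\mathcal J$ is cocoercive.*

(c) *If $\nabla P(v)$ is $\kappa$-cocoercive for all $v\in D$ near $\bar v$, then $T$ is locally strongly maximally monotone with modulus $\kappa$.*

*Proof* Parts (a) and (b) follow from (2.5), (2.8) and the invariance just noted; for a finite convex combination, use the smallest of the constants. Part (c) follows from (2.6), since $\{w\mid\langle z,w\rangle\ge\kappa\|w\|^2\}$ is a closed ball by (2.7). □

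## 3 Positive Definiteness of Limiting Coderivative without Hypomonotonicity

**Definition 3.1 (nearly strong monotonicity and first-order equivalence)**

- $T$ is NEARLY STRONGLY MONOTONE with modulus $\kappa>0$ if it is open at $(\bar x,\bar v)$ and, for every $\varepsilon>0$, the chords in some neighborhood satisfy
$$\langle\Delta v,\Delta u\rangle\ge\kappa\|\Delta u\|^2-\varepsilon\|\Delta v\|^2.\tag{3.1}$$
- $T'$ is FIRST-ORDER EQUIVALENT to $T$ if $\Phi(\operatorname{gph}T\cap W)=\operatorname{gph}T'\cap W'$ for some $C^1$ diffeomorphism $\Phi:W\to W'$ between neighborhoods of $(\bar x,\bar v)$ with $\Phi(\bar x,\bar v)=(\bar x,\bar v)$ and $\nabla\Phi(\bar x,\bar v)=\mathbb I$.

The first notion is from [11], where openness is written as $\mathbb B_\delta(\bar v)\subset\operatorname{dom}T^{-1}$. The proof there uses preimages close to $\bar x$, and we have made this explicit. Otherwise the graph $\{(0,0)\}\cup(\{1\}\times\mathbb R)$ would qualify at the origin.

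First-order equivalent mappings have the same regular and limiting coderivatives at $(\bar x,\bar v)$. They also have the same graphical and strict graphical derivatives there.

We begin with what (2.4) means when nothing else is assumed.

**Proposition 3.2 (positive definiteness for arbitrary mappings)** *Condition (2.4) holds if and only if for every $\varepsilon>0$ there is $\delta>0$ with the following property: for all $(u,v)\in\operatorname{gph}T\cap\mathbb B_\delta(\bar x,\bar v)$ and $v'\in\mathbb B_\delta(\bar v)$, there is $u'\in T^{-1}(v')$ such that $(u'-u,v'-v)$ satisfies (3.1).*

*Proof* Put $R:=T^{-1}-\mathbb I/(2\kappa)$. By (2.2),
$$D^*R(-z)=\{-w+z/(2\kappa)\mid z\in D^*T(w)\}.$$
By (2.7) and (2.1), condition (2.4) therefore means that $R$ is Lipschitz-like with $\operatorname{lip}R\le1/(2\kappa)$. By (2.7) again, inequality (3.1) reads
$$\Big\|\Delta u-\frac{\Delta v}{2\kappa}\Big\|\le\Big(\frac1{4\kappa^2}+\frac\varepsilon\kappa\Big)^{1/2}\|\Delta v\|.\tag{3.2}$$
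Thus the stated property has the same meaning. □

The next lemma extends [11, Corollary 3.11]. Arguments that pass from $T+s\mathbb I$ to $T$ appear in [6, 10]. We use continuation along a segment of matrices, which needs no monotonicity of $T$.

**Lemma 3.3 (sufficient condition for strong metric regularity)** *Suppose that (2.3) holds and that $T+A$ is locally injective for some positive semidefinite matrix $A$. Then $T$ is strongly metrically regular.*

*Proof* There is $L>0$ such that
$$\|w\|\le L\|z+tA^\top w\|\quad\text{for all }z\in D^*T(w),\ t\in[0,1].$$
Otherwise, compactness and the closedness of the normal cone would give a unit vector $w$ and $t\in[0,1]$ with $-tA^\top w\in D^*T(w)$, contrary to (2.3). By (2.1) and (2.2), each $(T+tA)^{-1}$ is Lipschitz-like with exact bound at most $L$.

Suppose that $T+tA$ is locally injective. It is then strongly metrically regular, so the chords of $T$ in some neighborhood satisfy $\|\Delta u\|\le2L\|\Delta v+tA\Delta u\|$. Hence $T+t'A$ is locally injective whenever $2L\|A\|\,|t-t'|<1$. Finitely many such steps lead from $t=1$ to $t=0$. □

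Absorbing a vanishing error into a smooth radial function is a familiar device; compare [14, Theorem 6.11]. For use in Section 4 we need a slowly varying and anisotropic version.

**Lemma 3.4 (correction by a smooth perturbation)** *Let $T$ be strongly metrically regular around $(\bar x,\bar v)=(0,0)$ with $\operatorname{pd}T>0$. Let $\Pi$ be an orthogonal projector, possibly zero. Let $\omega$ be nondecreasing, with $\omega(0+)=0$ and $\operatorname{dist}(\nabla P(v),\mathcal J)\le\omega(\|v\|)$ for $v\in D$.*

*Then there is a nondecreasing $C^1$ function $\alpha:(0,t_0)\to(0,1]$ with $\alpha(0+)=0$ such that*
$$g(v):=\alpha(\|v\|)^2v+\alpha(\|v\|)\Pi v,\qquad g(0):=0,$$
*is $C^1$ near $0$, satisfies $\nabla g(0)=0$, and has the following properties. For $v\in D$ near $0$, write $\alpha=\alpha(\|v\|)$ and $A=\nabla(P+g)(v)$.*

(a) *If $B\in\mathcal J$ and $\|\nabla P(v)-B\|\le\omega(\|v\|)$, then $A=B+\alpha^2\mathbb I+\alpha\Pi+E$ with $\|E\|\le\alpha^2/2$.*

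(b) *For all $z\in\mathbb R^n$,*
$$\langle z,Az\rangle\ge\tfrac12\alpha^2\|z\|^2+\alpha\|\Pi z\|^2,\qquad \|Az\|^2\le\Big(\frac1{\operatorname{pd}T}+9\alpha\Big)\langle z,Az\rangle.\tag{3.3}$$

Such a function $\omega$ always exists, by the definition of $\mathcal J$.

*Proof* Choose numbers $s_j$, $j\ge1$, with $s_{j+1}\ge s_j+16$ and $8\omega(e^{-s_j})\le(j+1)^{-2}$. Let $\gamma$ be a $C^1$ function on $[s_1,\infty)$ with $\gamma(s_j)=j$ and $0\le\gamma'\le1/8$. Then $\alpha(t):=1/\gamma(-\log t)$ satisfies
$$\omega(t)\le\alpha(t)^2/8,\qquad 0\le t\alpha'(t)\le\alpha(t)^2/8.$$
For $v\neq0$,
$$\nabla g(v)=\alpha^2\mathbb I+\alpha\Pi+\alpha'(\|v\|)(2\alpha v+\Pi v)v^\top/\|v\|,$$
and the last term has norm at most $3\alpha^2/8$. This proves (a). It also shows that $g$ is $C^1$ with $\nabla g(0)=0$.

For (b), take $B$ as in (a) and put $H:=A-B$. Then
$$\langle z,Hz\rangle\ge\tfrac12\alpha^2\|z\|^2+\alpha\|\Pi z\|^2,\qquad\|Hz\|^2\le\tfrac92\alpha^4\|z\|^2+2\alpha^2\|\Pi z\|^2\le9\alpha\langle z,Hz\rangle.$$
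By Lemma 2.1(a), $\langle z,Bz\rangle\ge0$ and $\|Bz\|^2\le\langle z,Bz\rangle/\operatorname{pd}T$. The first inequality in (3.3) follows at once. The second follows by applying the Cauchy–Schwarz inequality to
$$\|Az\|\le\big(\langle z,Bz\rangle/\operatorname{pd}T\big)^{1/2}+\big(9\alpha\langle z,Hz\rangle\big)^{1/2}.\qquad\square$$

**Theorem 3.5 (positive definiteness and strong monotonicity up to first-order equivalence)** *Let $T:\mathbb R^n\rightrightarrows\mathbb R^n$ have closed graph around $(\bar x,\bar v)\in\operatorname{gph}T$, and let $\kappa>0$. The following assertions are equivalent:*

(i) *$D^*T(\bar x|\bar v)$ is positive definite with modulus $\kappa$, and $T+A$ is locally injective for at least one positive semidefinite matrix $A$.*

(ii) *$T$ is nearly strongly monotone with modulus $\kappa$.*

(iii) *There is a convex $C^2$ function $\varphi$ near $\bar v$, with $\nabla\varphi(\bar v)=0$ and $\nabla^2\varphi(\bar v)=0$, such that $(T^{-1}+\nabla\varphi)^{-1}$ is locally strongly maximally monotone around $(\bar x,\bar v)$ with every modulus in $(0,\kappa)$.*

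(iv) *$T$ is first-order equivalent to a mapping that is locally strongly maximally monotone with every modulus in $(0,\kappa)$.*

*Proof* We may assume that $(\bar x,\bar v)=(0,0)$.

[(i)⇒(ii)] By Lemma 3.3, $T$ is strongly metrically regular, and in particular open. By (3.2), the point $u'$ in Proposition 3.2 is close to $\bar x$ when $\delta$ is small. Hence $u'=P(v')$, and (3.1) holds for all chords in a small neighborhood.

[(ii)⇒(i)] Openness and (3.2) give strong metric regularity, so we may take $A=0$. Proposition 3.2 with $u'=P(v')$ gives (2.4).

[(i)⇒(iii)] Apply Lemma 3.4 with $\Pi=0$. Then $g=\nabla\varphi$ for the convex $C^2$ function
$$\varphi(v):=\int_0^{\|v\|}s\,\alpha(s)^2\,ds.$$
Since $\operatorname{pd}T\ge\kappa$ and $\alpha(0+)=0$, assertion (iii) follows from (3.3) and Lemma 2.1(c).

[(iii)⇒(iv)] Take $\Phi(u,v):=(u+\nabla\varphi(v),v)$.

[(iv)⇒(i)] The equivalent mapping $T'$ satisfies (ii) with every modulus below $\kappa$. Hence $\operatorname{pd}T=\operatorname{pd}T'\ge\kappa$, and the chords of $T'$ near the origin satisfy $\|\Delta u'\|\le L\|\Delta v'\|$ for some $L$.

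Fix $0<\eta<1/(1+L)$. In a small neighborhood, each chord $(\Delta u,\Delta v)$ of $T$ differs from the corresponding chord of $T'$ by at most $\eta\|(\Delta u,\Delta v)\|$. If $\Delta v=0$, then $(1-\eta)\|\Delta u\|\le L\eta\|\Delta u\|$, so $\Delta u=0$. Thus $T$ is locally injective. □

If $T$ is locally hypomonotone, then $T+s\mathbb I$ is locally injective for large $s$. Hence [(i)⇔(ii)] contains [11, Theorem 3.6].

**Example 3.6 (the role of injectivity)** The mapping $T(x)=-x^{1/3}$ on $\mathbb R$ has $P(v)=-v^3$. It satisfies (i) at the origin for every $\kappa$, but it is not locally hypomonotone. On the other hand, $T(x)=\{x,2x\}$ has $\operatorname{pd}T=1$ at the origin and is not nearly strongly monotone; compare [6, Example 3.5]. So the injectivity condition cannot be deleted.

## 4 Positive Definiteness of Limiting Coderivative and the Exact Modulus of Monotonicity

If $T$ is open at $(\bar x,\bar v)$ and $0<\kappa<\operatorname{mon}T$, then $T$ is nearly strongly monotone with modulus $\kappa$. Theorem 3.5 therefore gives
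$$\operatorname{mon}T\le\operatorname{pd}T\quad\text{for every nearly strongly monotone }T.\tag{4.1}$$
We now find all values of the left-hand side within an equivalence class.

**Theorem 4.1 (range of the modulus of monotonicity)** *Let $T$ be nearly strongly monotone with some modulus, and put*
$$\mathcal M:=\{\operatorname{mon}T'\mid T'\text{ is first-order equivalent to }T\}.$$

(i) *If $D^*T(0)=\{0\}$, then $\mathcal M=\{\operatorname{pd}T\}$.*

(ii) *If $D^*T(0)\ne\{0\}$ and $n=1$, then $\mathcal M=\{-\infty,\operatorname{pd}T\}$.*

(iii) *If $D^*T(0)\ne\{0\}$ and $n\ge2$, then $\mathcal M=[-\infty,\operatorname{pd}T]$. Each value $\mu$ is attained by a mapping $T'$ that is single-valued and continuous near $\bar x$. For real $\mu<\operatorname{pd}T$, it can be chosen with $T'-\mu\mathbb I$ monotone near $\bar x$.*

*Proof* Let $(\bar x,\bar v)=(0,0)$. By Theorem 3.5, every equivalent mapping is nearly strongly monotone, and it has the same coderivative as $T$. So $\mathcal M\subset[-\infty,\operatorname{pd}T]$ by (4.1). Lemmas 3.4 and 2.1(c) show that $(P+g)^{-1}$ attains the value $\operatorname{pd}T$, for any choice of $\Pi$.

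We claim that $D^*T(0)\neq\{0\}$ if and only if $\mathcal J$ contains a singular matrix. The "if" part is immediate from (2.5). Conversely, if $0\ne z\in D^*T(0)$, then some convex combination of numbers $\langle z,B_iz\rangle$ with $B_i\in\mathcal J$ vanishes. Cocoercivity then forces $B_iz=0$ for some $i$.

**(i)** The matrices in $\mathcal J$ are cocoercive and nonsingular, so by compactness they are uniformly positive definite. By (2.6), there is $c>0$ with $\|\Delta u\|\ge c\|\Delta v\|$ for chords near the origin. Now (3.1) gives $\operatorname{mon}T\ge\kappa-\varepsilon/c^2$ for all $\kappa\in(0,\operatorname{pd}T)$ and $\varepsilon>0$. The same argument applies to every equivalent mapping.

For (ii) and (iii), choose $B_0\in\mathcal J$ and a unit vector $e$ with $B_0e=0$. Since $B_0^\top$ is cocoercive, also $B_0^\top e=0$. Choose $v_k\in D$ with $\nabla P(v_k)\to B_0$ and $\|v_{k+1}\|\le\|v_k\|/4$. The open balls $O_k$ with center $v_k$ and radius $\|v_k\|/2$ are disjoint.

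Fix a $C^1$ function $\chi$, supported in the open unit ball and equal to $1$ near $0$. For a matrix $M$, put
$$\psi_k^M(v):=\chi\big(2(v-v_k)/\|v_k\|\big)\,M(v-v_k).$$
Then $\nabla\psi_k^M(v_k)=M$ and $\|\nabla\psi_k^M\|\le C\|M\|$, with $C$ independent of $k$. Consequently, if $M_k\to0$, the sum $\sum_k\psi_k^{M_k}$ is $C^1$ and vanishes at $0$ together with its derivative.

**(ii)** Here $B_0=0$. Let $\psi:=\sum_k\psi_k^{M_k}$ with $M_k:=-\nabla P(v_k)-1/k$. Then $(P+\psi)^{-1}$ is equivalent to $T$, and $\nabla(P+\psi)(v_k)=-1/k$. Hence $-\infty\in\mathcal M$.

Now let $T'$ be equivalent to $T$ with $\operatorname{mon}T'>-r$, where $r>0$. Near $0$, each derivative $a$ of its inverse localization satisfies $a\ge-ra^2$, so $a\ge0$ or $a\le-1/r$. By Lemma 2.1(a), these derivatives approach $[0,1/\operatorname{pd}T]$, so they are nonnegative near $0$. Lemma 2.1(c) gives $\operatorname{mon}T'=\operatorname{pd}T$.

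**(iii)** Fix $\mu\in[-\infty,\operatorname{pd}T)$. We first make the Jacobians at the points $v_k$ very ill-conditioned, and then lower the modulus by small perturbations. Finitely many indices $k$ are discarded whenever necessary.

*Step 1: a continuous representative.* Choose a unit vector $e'\perp e$ and put $\Pi:=e'e'^\top$. Apply Lemma 3.4, with $\omega$ enlarged so that $\|\nabla P(v_k)-B_0\|\le\omega(\|v_k\|)$. Consider $P_1:=P+g$ on a small open ball $O$ about $0$.

By (3.3) and (2.6), $P_1$ is monotone on $O$ and strongly monotone near each $v\ne0$. It is therefore strictly monotone. By invariance of domain, $T_1:=P_1^{-1}$ is single-valued and continuous on a neighborhood of $0$. It is locally Lipschitz away from $0$.

*Step 2: almost orthogonal directions.* Write $A_k:=\nabla P_1(v_k)$, $\alpha_k:=\alpha(\|v_k\|)$ and $b_k:=\|A_ke'\|$. The sequence $b_k$ is bounded, and Lemma 3.4 gives
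$$\|A_ke\|\le2\alpha_k^2,\qquad\|A_k^\top e\|\le2\alpha_k^2,\qquad b_k\ge\alpha_k.$$
For $z_k:=e+\sqrt{\alpha_k}\,e'$ and large $k$, it follows that
$$\|A_kz_k\|\ge\tfrac12\sqrt{\alpha_k}\,b_k,\qquad0\le\langle z_k,A_kz_k\rangle\le6\alpha_k^2+\alpha_kb_k.$$
Put $\hat z_k:=z_k/\|z_k\|$, $\lambda_k:=\|A_k\hat z_k\|$ and $\hat w_k:=A_k\hat z_k/\lambda_k$. Then
$$\lambda_k\to0,\qquad0\le\theta_k:=\langle\hat z_k,\hat w_k\rangle\le14\sqrt{\alpha_k}\to0.$$

*Step 3: tuning the perturbations.* Let $h_k:=\psi_k^{M_k}$ with $M_k:=-\hat w_k\hat z_k^\top$. For $t\ge0$, define
$$q_k(t):=\inf\left\{\frac{\langle z+t\nabla h_k(v)z,\nabla P_1(v)z\rangle}{\|\nabla P_1(v)z\|^2}\ \Big|\ v\in D\cap O_k,\ z\ne0\right\}.$$
By (3.3), the matrices $\nabla P_1(v)^{-1}$ are bounded on $D\cap O_k$. Hence $q_k$ is finite and Lipschitz in $t$. Also by (3.3), $\liminf_k q_k(0)\ge\operatorname{pd}T$. Testing with $(v_k,\hat z_k)$ gives
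$$q_k(t)\le(\theta_k-t)/\lambda_k.$$

Put $\mu_k:=\mu$ if $\mu$ is real, and $\mu_k:=-\lambda_k^{-1/2}$ if $\mu=-\infty$. For large $k$, the intermediate value theorem provides
$$t_k\in[0,\theta_k+|\mu_k|\lambda_k]\quad\text{with}\quad q_k(t_k)=\mu_k.$$
Since $t_k\to0$, the mapping $h:=\sum_kt_kh_k$ is $C^1$ with $h(0)=0$ and $\nabla h(0)=0$. The continuous mapping
$$T':=(\mathbb I+h)\circ T_1$$
is thus equivalent to $T$ through $\Phi(u,v):=(u+g(v),v+h(v))$.

*Step 4: the modulus of $T'$.* At $x=P_1(v)$ with $v\in D$, the mapping $T'$ is differentiable and
$$\nabla T'(x)=(\mathbb I+\nabla h(v))\nabla P_1(v)^{-1}.$$
Taking difference quotients at such points and using $q_k(t_k)=\mu_k$, we get $\operatorname{mon}T'\le\mu$.

Let $\mu$ be real. Since $P_1$ maps null sets to null sets, the formula for $\nabla T'$ holds almost everywhere near $0$. It gives $\langle\nabla T'(x)w,w\rangle\ge\mu\|w\|^2$ for all $w$. Indeed, for $v\in O_k$ this follows from the choice of $t_k$, and for other small $v$ it follows from $\nabla h(v)=0$ and (3.3).

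Apply (2.6) in a thin convex neighborhood of a segment that avoids $0$. It shows that $T'-\mu\mathbb I$ satisfies the monotonicity inequality at the endpoints. As $n\ge2$, every segment in a small ball about $0$ is a limit of such segments. By continuity, $T'-\mu\mathbb I$ is monotone on this ball, and so $\operatorname{mon}T'=\mu$. □

**Corollary 4.2 (nonexistence of a first-order pointwise criterion)** *Let $n\ge2$. No condition that is invariant under first-order equivalence characterizes local strong maximal monotonicity, even among mappings that are single-valued, continuous and monotone near $\bar x$.*

*Proof* Apply Theorem 4.1(iii) to the mapping with graph $\{0\}\times\mathbb R^n$, once with $\mu=0$ and once with $\mu=+\infty$. □

Thus, for $n\ge2$, the Lipschitz-like case of [11, Corollary 3.4] is the only one in which the coderivative of a hypomonotone mapping certifies strong monotonicity by itself. In the remaining cases we need additional information, which we take from longer cycles.

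**Definition 4.3 (hypomonotonicity on cycles)** For $m\ge2$, let $r_m=r_m(T)\in[0,\infty]$ be the infimum of all $r\ge0$ for which there is a neighborhood $W$ of $(\bar x,\bar v)$ such that
$$\sum_{j=1}^m\langle v_j,u_j-u_{j+1}\rangle\ge-\frac r2\sum_{j=1}^m\|u_j-u_{j+1}\|^2\tag{4.2}$$
for all $(u_j,v_j)\in\operatorname{gph}T\cap W$, with indices taken modulo $m$.

Inequality (4.2) is the same as $\sum_j\langle v_j+ru_j,u_j-u_{j+1}\rangle\ge0$, that is, local $m$-cyclic monotonicity of $T+r\mathbb I$. The sequence $r_m$ is nondecreasing, and $r_2<\infty$ is local hypomonotonicity.

The following matrix lemma combines Asplund's angle estimate [1] with the linear case of the Baillon–Haddad inequality for angle-bounded operators [2]. We include the short proof.

**Lemma 4.4 (cyclically monotone matrices)** *Let $m\ge3$, and let $C$ be a matrix with $\sum_{j=1}^m\langle y_j,C(y_j-y_{j+1})\rangle\ge0$ for all $y_1,\dots,y_m$. Then*
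$$\cos^2(\pi/m)\|Cy\|^2\le\|C\|\langle y,Cy\rangle\quad\text{for all }y.$$

*Proof* Write $C=M+K$ with $M$ symmetric and $K$ skew-symmetric. Put $q(y):=\langle y,My\rangle$ and $\vartheta:=2\pi/m$. The choice $y_j=\cos(j\vartheta)y+\sin(j\vartheta)y'$ gives
$$(1-\cos\vartheta)\big(q(y)+q(y')\big)\ge2\sin\vartheta\,\langle y,Ky'\rangle.$$
So $q\ge0$, and rescaling $y,y'$ yields $|\langle y,Ky'\rangle|\le\tan(\pi/m)\sqrt{q(y)q(y')}$. Hence $K=M^{1/2}GM^{1/2}$ with $G$ skew-symmetric and $\|G\|\le\tan(\pi/m)$. Therefore
$$\|Cy\|^2\le\|M\|\,\|\mathbb I+G\|^2q(y)\le\|C\|\big(1+\tan^2(\pi/m)\big)q(y).\qquad\square$$

**Theorem 4.5 (sharp estimate of the modulus of monotonicity)** *Suppose that (2.4) holds and that $r_m<\infty$ for some $m\ge2$. Then*
$$\operatorname{mon}T\ge\kappa\cos^2(\pi/m)-r_m\sin^2(\pi/m).\tag{4.3}$$
*If the right-hand side is positive, then $T$ is locally strongly maximally monotone. Equality occurs in $\mathbb R^2$ for every $m\ge2$, every $\kappa>0$ and every prescribed value $r_m\in[0,\infty)$.*

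*Proof* For $m=2$ the estimate follows from the definition of $r_2$. Let $m\ge3$ and $r>r_m$. The mapping $S:=T+r\mathbb I$ is locally monotone and has $\operatorname{pd}S\ge\kappa+r$. By Lemma 3.3, $S^{-1}$ has a Lipschitz localization $Q$.

Fix $L>1/(\kappa+r)$. By Lemma 2.1(a), $\|\nabla Q(y)\|\le L$ at the points of differentiability $y$ in a punctured neighborhood of $\bar v+r\bar x$. Apply the cyclic monotonicity of $S$ to the points $(Q(y+\tau y_j),y+\tau y_j)$, divide by $\tau^2$, and let $\tau\downarrow0$. This shows that $\nabla Q(y)$ satisfies the hypothesis of Lemma 4.4.

Lemma 2.1(c) now gives
$$\operatorname{mon}T+r=\operatorname{mon}S\ge L^{-1}\cos^2(\pi/m).$$
Letting $L\downarrow1/(\kappa+r)$ and then $r\downarrow r_m$ proves (4.3). Since $T$ is strongly metrically regular by Lemma 3.3, the second assertion follows. Equality is verified in the next example. □

**Example 4.6 (equality in (4.3))** For $\kappa,b>0$, let
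$$\operatorname{gph}T:=\{((x,x^2y),(\kappa x,y))\mid x,y\in\mathbb R\},\qquad\bar x=(0,0),\quad\bar v=(0,b).$$
For $\kappa=b=1$ this is the counterexample in [11, Example 3.5]. The inverse $P$ is polynomial with $\nabla P(\bar v)=\operatorname{diag}(1/\kappa,0)$, so $\operatorname{pd}T=\kappa$.

At the parameter $(x,b)$ with $x\neq0$, the direction $(1,-b/x)$ produces the tangent vector $((1,xb),(\kappa,-b/x))$. Its monotonicity quotient is $(\kappa-b^2)/(1+x^2b^2)$. Hence
$$\operatorname{mon}T\le\kappa-b^2.\tag{4.4}$$

To estimate $r_m$, take a cycle with parameters $(x_j,y_j)$ such that $|y_j-b|\le\delta$. Put
$$\beta:=b+\delta,\quad d_j:=y_j-y_{j-1},\quad e_j:=\tfrac12(y_j^2-y_{j-1}^2),\quad X:=\sum_j(x_j-x_{j+1})^2.$$
The left-hand side of (4.2) equals
$$\frac\kappa2X+\sum_jx_j^2y_jd_j=\frac\kappa2X+\sum_j\big(x_j^2e_j+\tfrac12x_j^2d_j^2\big).$$

Let $c$ be the mean of the numbers $|x_j|$, and put $\xi_j:=|x_j|-c$. We have $\sum_je_j=0$, $x_j^2-c^2=2|x_j|\xi_j-\xi_j^2$, and $|e_j|\le\beta|d_j|\le2\beta\delta$. The last sum is therefore at least
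$$\sum_j\big(-2\beta|\xi_j||x_jd_j|-2\beta\delta\xi_j^2+\tfrac12x_j^2d_j^2\big)\ge-2\beta(\beta+\delta)\sum_j\xi_j^2.$$
Since $\sum_j\xi_j=0$, the discrete Wirtinger inequality gives
$$4\sin^2(\pi/m)\sum_j\xi_j^2\le\sum_j(\xi_j-\xi_{j+1})^2\le X.$$
Letting $\delta\downarrow0$, we obtain $r_m\le\max\{0,\ b^2/\sin^2(\pi/m)-\kappa\}$.

Combining this with (4.3) and (4.4) shows that
$$\operatorname{mon}T=\kappa-b^2,\qquad r_m=\frac{b^2}{\sin^2(\pi/m)}-\kappa\quad\text{whenever }b^2\ge\kappa\sin^2(\pi/m).\tag{4.5}$$
Thus (4.3) is an equality for all these $m$. The choice $b^2=(\kappa+r)\sin^2(\pi/m)$ gives $r_m=r$.

The next result uses only the weaker condition (2.3), as the original conjecture does.

**Theorem 4.7 (validity of the Mordukhovich–Nghia conjecture under subquadratic growth)** *Suppose that $\liminf_{m\to\infty}r_m/m^2=0$. Then $T$ is locally strongly maximally monotone if and only if (2.3) holds, and in this case $\operatorname{mon}T=\operatorname{pd}T$. For every $c>0$, the equivalence fails for some mapping in $\mathbb R^2$ with $r_m/m^2\to c$.*

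*Proof* Necessity of (2.3) follows from Theorem 3.5. Conversely, assume (2.3). Since $r_2<\infty$, Lemma 3.3 shows that $T$ is strongly metrically regular.

Suppose that $T$ is not locally strongly maximally monotone. By Lemma 2.1(c), there are $D\ni v_k\to\bar v$ and vectors $z_k$ such that $A_k:=\nabla P(v_k)$ satisfies
$$\langle z_k,A_kz_k\rangle<k^{-1}\|A_kz_k\|^2.$$
In particular, $A_kz_k\ne0$. We may assume that $A_k\to B\in\mathcal J$. By Lemma 2.1(b), $B$ is $\kappa_B$-cocoercive for some $\kappa_B>0$. The growth assumption allows us to choose $m\ge3$ and $r>r_m$ with
$$(\kappa_B+r)\cos^2(\pi/m)>r.\tag{4.6}$$

The matrix $\mathbb I+rB$ is invertible, and $C:=B(\mathbb I+rB)^{-1}$ is $(\kappa_B+r)$-cocoercive. Hence $\|C\|\le1/(\kappa_B+r)$. For large $k$, the matrices $C_k:=A_k(\mathbb I+rA_k)^{-1}$ are defined, and they converge to $C$.

Differentiating (4.2) at $v_k$, as in the proof of Theorem 4.5, gives
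$$\sum_j\langle(\mathbb I+rA_k)\zeta_j,A_k(\zeta_j-\zeta_{j+1})\rangle\ge0\quad\text{for all }\zeta_1,\dots,\zeta_m.$$
So Lemma 4.4 applies to $C_k$. With $y=(\mathbb I+rA_k)z_k$, it yields $\cos^2(\pi/m)\le\|C_k\|(r+k^{-1})$. Letting $k\to\infty$ contradicts (4.6).

Hence $T$ is locally strongly maximally monotone. The equality $\operatorname{mon}T=\operatorname{pd}T$ follows from (4.1) and (4.3), by letting $m\to\infty$ along a suitable subsequence.

For the last assertion, take Example 4.6 with $b^2=\pi^2c$ and $\kappa<b^2$, and use (4.5). □

**Corollary 4.8 (variational systems with Lipschitz base)** *Let $T=f+\partial g$, where $f$ is Lipschitz near $\bar x$ and the lower semicontinuous function $g$ is prox-regular and subdifferentially continuous at $\bar x$ for $\bar v-f(\bar x)$. Then $T$ is locally strongly maximally monotone if and only if (2.3) holds, and in this case $\operatorname{mon}T=\operatorname{pd}T$.*

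*Proof* The assumptions on $g$ make $\operatorname{gph}\partial g$ locally closed. They also provide $r\geq 0$ such that
$$g(u')\ge g(u)+\langle p,u'-u\rangle-\tfrac r2\|u'-u\|^2$$
for $u'$ near $\bar x$ and $(u,p)\in\operatorname{gph}\partial g$ near $(\bar x,\bar v-f(\bar x))$. Summing around a cycle gives $r_m(\partial g)\le r$.

Let $\ell$ be a Lipschitz constant of $f$, and put $d_j:=\|u_j-u_{j+1}\|$. Then
$$\sum_j\langle f(u_j),u_j-u_{j+1}\rangle=\sum_j\langle f(u_j)-f(u_1),u_j-u_{j+1}\rangle\ge-\ell\Big(\sum_jd_j\Big)^2\ge-m\ell\sum_jd_j^2.$$
Thus $r_m(T)\le r+2m\ell$, and Theorem 4.7 applies. □

**Remark 4.9** Theorem 4.7 also contains [11, Theorem 3.13 and Corollary 3.15]. In dimension one, monotone sets are cyclically monotone, so $r_m=r_2$. In the symmetric case of [11, Theorem 3.13], take $r>r_2$. The Lipschitz localization of $(T+r\mathbb I)^{-1}$ is monotone and has, almost everywhere, the symmetric Jacobian $\nabla P(\mathbb I+r\nabla P)^{-1}$. It is therefore the gradient of a convex function, and again $r_m=r_2$.

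## 5 Two Kinds of Positive Definiteness of Limiting Coderivative

It is noted in [11] that condition (2.3) lacks a characterization. It corresponds to strong monotonicity along chords of bounded slope.

**Theorem 5.1 (positive definiteness without a modulus)** *The following assertions are equivalent:*

(i) *Condition (2.3) holds, and $T+A$ is locally injective for some positive semidefinite matrix $A$.*

(ii) *$T$ is open at $(\bar x,\bar v)$, and for every $M>0$ there are $\kappa>0$ and a neighborhood whose chords satisfy*
$$\langle\Delta v,\Delta u\rangle\ge\kappa\|\Delta u\|^2\quad\text{whenever }\|\Delta v\|\le M\|\Delta u\|.$$

*Proof* [(i)⇒(ii)] By Lemma 3.3, $T$ is strongly metrically regular. Suppose that (ii) fails for some $M$. Then there are chords, with endpoints tending to $(\bar x,\bar v)$, such that
$$\|\Delta v_k\|\le M\|\Delta u_k\|,\qquad\langle\Delta v_k,\Delta u_k\rangle<k^{-1}\|\Delta u_k\|^2.$$
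After division by $\|\Delta u_k\|$, a subsequence converges to a pair $(w,z)$ with $\|w\|=1$ and $\langle z,w\rangle\le0$. By (2.6), $w=Bz$ for some $B\in\operatorname{co}\mathcal J$. This contradicts Lemma 2.1(b).

[(ii)⇒(i)] The case $M=1$ gives $\|\Delta u\|\le\max\{1,1/\kappa\}\|\Delta v\|$ for all nearby chords. So $T$ is strongly metrically regular, and we may take $A=0$.

Let $B\in\mathcal J$ and $Bz\ne0$. The pair $(Bz,z)$ is a limit of rescaled chords whose endpoints tend to $(\bar x,\bar v)$. Taking $M>\|z\|/\|Bz\|$, we get $\langle z,Bz\rangle>0$. Now (2.8) and Lemma 2.1(b) give (2.3). □

The constant $\kappa$ cannot in general be chosen independently of $M$, as the next example shows.

**Example 5.2 (the two kinds of positive definiteness differ)** Define $P:\mathbb R^2\to\mathbb R^2$ by
$$P(v):=(v_1,\ 2v_2-2\|v\|),$$
and consider $T:=P^{-1}$ at $(0,0)$. At $v=\|v\|(\sin\theta,\cos\theta)\ne0$, the Jacobian is
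$$B_\theta=\begin{pmatrix}1&0\\-2\sin\theta&2(1-\cos\theta)\end{pmatrix},\qquad\langle z,B_\theta z\rangle=(z_1-z_2\sin\theta)^2+(1-\cos\theta)^2z_2^2.$$
Thus $P$ is monotone and Lipschitz on $\mathbb R^2$, the mapping $T$ is maximally monotone, and $\mathcal J=\{B_\theta\mid|\theta|\le\pi\}$.

The matrix $B_0=\operatorname{diag}(1,0)$ is cocoercive, and all other $B_\theta$ are positive definite. By Lemma 2.1(b), condition (2.3) holds. However, for $z=(\sin\theta,1)$,
$$\frac{\langle z,B_\theta z\rangle}{\|B_\theta z\|^2}\le\frac{(1-\cos\theta)^2}{\sin^2\theta}\to0\quad\text{as }\theta\downarrow0.$$
By Lemma 2.1(a), condition (2.4) fails for every $\kappa>0$.

The idea of looking for positive definite Jacobians that degenerate to $\operatorname{diag}(1,0)$ comes from [11]. A sequence of such matrices was proposed there, but no mapping was constructed.

## 6 Conclusion

Together with a necessary injectivity condition, positive definiteness of the limiting coderivative with a modulus characterizes local strong maximal monotonicity up to first-order equivalence. For $n\ge2$, no criterion invariant under this equivalence characterizes the property itself. Hypomonotonicity on cycles gives a sharp bound on the gap, and the gap closes when $r_m=o(m^2)$. The two kinds of positive definiteness considered in [11] are not equivalent.

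Our proofs are finite-dimensional, and we do not know the right counterpart of Theorem 4.1 in Hilbert spaces. Corollary 4.2 also leaves room for pointwise criteria that use higher-order information about the graph. Finding such criteria for structured variational systems is a natural next question.
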